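# On Computable Proper Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study computable online (c-online) learners that are *proper*, meaning that they draw each hypothesis from the class being learned. Without computability constraints, every class of Littlestone dimension $d$ can be properly learned with $O(d\log T)$ expected mistakes in $T$ rounds. Our main result is a purely combinatorial characterization of the computable rates. We introduce the cascade dimension, and prove that if an effectively enumerable class has finite cascade dimension $r$, then the optimal computable rate for its hardest effectively enumerable subclass is of order $T^{r/(r+1)}$. In particular, the worst-case rate at Littlestone dimension $d$ is $\Theta(T^{1-1/d})$. Furthermore, we show that a class is agnostically properly c-online learnable iff it has finite Littlestone dimension and is properly CPAC learnable. Finally, we construct an agnostically c-online learnable class that is contained in no agnostically properly c-online learnable class. For CPAC learning, no such class exists.

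## 1 Introduction

Hasrati and Ben-David (2023) introduced computable online (c-online) learning and showed that a computable learner cannot always attain the mistake bound given by the Littlestone dimension. They left proper online learning for future work, and posed the problem of characterizing computable learnability in purely combinatorial terms. For improper learners, the cost of computability has since turned out to be independent of the number of rounds. Every recursively enumerably representable (RER) class of Littlestone dimension $d$ has a c-online learner that errs at most $2^{O(d)}$ times (Assos et al., 2023; Kozachinskiy and Steifer, 2024).

A proper learner chooses, in each round, a distribution over the hypotheses of the class. In the standard model this restriction is cheap. Following Hanneke et al. (2021) and Daskalakis and Golowich (2022), Chase and Mehalel (2026) proved that $O(d\log T)$ expected mistakes suffice for $T$ rounds. Much less is known for computable learners. The best bound we are aware of comes from the oracle-based learner of Assos et al. (2023, Theorem "Realizable"). It is $\tilde O(T^{(2m+2)/(2m+3)})$, where the threshold dimension $m$ may be exponential in $d$. The lower bounds of Kozachinskiy and Steifer (2024) and Attias et al. (2025) hide the class behind an oracle, whereas a c-online learner may be written with full knowledge of the class. Kalociński and Steifer (2025) study computable proper learners in the universal model, which imposes no uniform rate.

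Our main result determines the rates of proper c-online learning (Section 4.3). We define a combinatorial parameter, the *cascade dimension*. If an RER class has cascade dimension $r<\infty$, each of its RER subclasses has a proper c-online learner with $O(T^{r/(r+1)})$ expected mistakes. For $r\ge1$, there is also a single RER subclass on which every proper c-online learner makes $\Omega(T^{r/(r+1)})$. The rate of the hardest subclass is therefore always one of
$$1,\quad T^{1/2},\quad T^{2/3},\quad T^{3/4},\quad\ldots,\quad T,$$
and it is determined by a quantity whose definition does not mention computation. No such quantity can determine the rate of an individual class, because isomorphic RER classes can have different rates (Remark 13). As a corollary, the worst-case rate at Littlestone dimension $d$ is $\Theta(T^{1-1/d})$ (Section 4.4). Computability thus changes the growth of the mistake bound from logarithmic to polynomial.

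We then turn to the agnostic setting. Hasrati and Ben-David showed that c-online learning is at least as hard as improper computable PAC (CPAC) learning. For proper learners we obtain an exact relationship: agnostic c-online learnability is equivalent to CPAC learnability together with finite Littlestone dimension (Section 5).

Finally, Delle Rose et al. (2023) proved a conjecture of Agarwal et al. (2021) stating that every improperly CPAC learnable class is contained in a properly CPAC learnable one. We show that the online analogue is false, even for an RER class that a total computable learner learns with three mistakes (Section 6).

Sections 2 and 3 contain the background and our definitions. Section 4 treats the realizable setting, Section 5 the agnostic setting, and Section 6 the gap between proper and improper learners.

## 2 General Background

This section fixes notation for online learning (Section 2.1) and computable learning (Section 2.2).

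### 2.1 Online Learning

The domain is $\mathbb N$, or a set computably identified with it. A *hypothesis* is a function $h:\mathbb N\to\{0,1\}$, and a *class* is a nonempty set of hypotheses. An *example* is a pair $z=(x,y)\in\mathbb N\times\{0,1\}$. We say that $h$ *errs* on $z$ if $h(x)\ne y$, and is *correct* on $z$ otherwise.

A *sample* $S=(z_1,\ldots,z_T)$ is a finite sequence of examples, and $S_t$ is its prefix of length $t$. Let $L_S(h)$ be the number of examples of $S$ on which $h$ errs, and let $L_S(\mathcal H)=\min_{h\in\mathcal H}L_S(h)$. The *version space* is $\mathcal H_S=\{h\in\mathcal H:L_S(h)=0\}$, and $S$ is *$\mathcal H$-realizable* if $\mathcal H_S\neq\emptyset$. We write $[k]=\{1,\ldots,k\}$.

The *Littlestone dimension* can be defined recursively. Every class has $\mathrm{Ldim}\ge0$, and $\mathrm{Ldim}(\mathcal H)\ge d+1$ iff some instance splits $\mathcal H$ into two classes of dimension at least $d$. It equals the optimal mistake bound of deterministic improper learners (Littlestone, 1988). If it is infinite, a random path in a shattered tree forces $T/2$ expected mistakes on any randomized learner.

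We use the multiplicative weights algorithm in the following form (Arora et al., 2012). Given $N$ experts with rational losses in $[0,1]$ and a horizon $T$, it computes rational distributions over the experts and has regret $O(\sqrt{T\log N})$ on every sequence of length at most $T$.

### 2.2 Computability

Let $(\varphi_e)_{e\in\mathbb N}$ be an effective numbering of the partial computable (p.c.) functions. Finite objects are identified with their codes. A class is *RER* if it equals $\{\varphi_e:e\in W\}$ for some r.e. set $W$. It is *decidably representable (DR)* if its hypotheses have finite supports and these supports form a decidable family of finite sets.

A class $\mathcal H$ is *properly CPAC learnable* if some total computable map from samples to indices of members of $\mathcal H$ is an agnostic PAC learner for $\mathcal H$ (Agarwal et al., 2020). The sample complexity need not be computable. A total computable map $E$ of the same type is an *asymptotic ERM* if
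$$L_S(E(S))\le L_S(\mathcal H)+o(|S|),$$
where the error term depends only on $|S|$.

**Theorem 1 (Delle Rose et al., 2023).** *A class is properly CPAC learnable iff it has finite VC-dimension and an asymptotic ERM.*

## 3 Setup and definitions

We now define proper c-online learning (Section 3.1) and the cascade dimension (Section 3.2).

### 3.1 Proper c-online learning

A *mixture over $\mathcal H$* is a finitely supported rational distribution $\pi$ on indices $e$ with $\varphi_e\in\mathcal H$. Its *loss* on an example is the probability that a hypothesis drawn from $\pi$ errs on that example.

**Definition 2 (proper c-online learner).** A *proper c-online learner* for $\mathcal H$ is a p.c. function $A$ that maps every $\mathcal H$-realizable sample to a mixture over $\mathcal H$. Let $M_A(S)$ be the sum, over all $t$, of the loss of $A(S_{t-1})$ on $z_t$. Let $M_A(\mathcal H,T)$ be the supremum of $M_A(S)$ over $\mathcal H$-realizable samples of length at most $T$.

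The learner may output any programs for members of $\mathcal H$, and is not tied to a particular enumeration. Probabilistic machines that almost surely output such a program are no more powerful. Their output distribution in round $t$ can be computably approximated by a mixture to within $2^{-t}$ in total variation.

**Definition 3 (agnostically properly c-online learnable class).** A class $\mathcal H$ of computable hypotheses is *agnostically properly c-online learnable* if some total computable $A$ maps every sample to a mixture over $\mathcal H$ and has regret
$$R_A(T)=\sup_{|S|=T}\big(M_A(S)-L_S(\mathcal H)\big)=o(T).$$

If $A$ may instead predict by any total computable rational probability $A(S,x)$, we obtain the *agnostically c-online learnable* classes of Hasrati and Ben-David (2023).

### 3.2 The cascade dimension

An example shows why properness is costly for a computable learner. Consider a class made of *stars*, where star $i$ consists of hypotheses with supports $\{i,(i,1)\},\{i,(i,2)\},\ldots$. Suppose the instance $i$ has been labeled 1, that $j$ hypotheses of its star have been enumerated, and that all but the newest have been refuted. The learner cannot wait for more hypotheses, since there may be none. If it favors the newest one, the adversary enumerates another and refutes the favorite. If it favors the refuted ones, it loses $\Omega(1/j)$ per round. This suggests a rate of $\sqrt T$. The next definition nests the same dilemma $r$ times.

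View $[k]^r$ as the set of leaves of a $k$-ary tree, in lexicographic order. A *node* is a nonempty string $v$ over $[k]$ of length at most $r$. A leaf is *below* $v$ if it has $v$ as a prefix. It is *after* $v$ if it follows every leaf below $v$.

**Definition 4 (cascade).** Let $k\ge2$ and $r\ge1$. A *$(k,r)$-cascade* in $\mathcal H$ consists of a hypothesis $h_a\in\mathcal H$ for each leaf $a\in[k]^r$ and an example $z_v$ for each node $v$, such that

1. $h_a$ errs on $z_v$ whenever $a$ is below $v$, and
2. $h_a$ is correct on $z_v$ whenever $a$ is after $v$.

**Definition 5 (cascade dimension).** An *$r$-chain* in $\mathcal H$ is a sequence $(C_i,u_i)_{i\ge2}$, where $C_i$ is an $(i,r)$-cascade in $\mathcal H$ and $u_i$ is an example. We require that all hypotheses of $C_i$ err on $u_i$, and that all hypotheses of $C_j$ with $j>i$ are correct on $u_i$. The *cascade dimension* $\mathrm{Cdim}(\mathcal H)$ is the supremum of all $r\geq 1$ for which $\mathcal H$ has an $r$-chain, or $0$ if there is no such $r$.

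The cascade dimension is monotone under inclusion and invariant under all permutations of the domain.

## 4 Proper c-online learnability

This section proves our main result (Section 4.3) and derives the optimal rate in terms of the Littlestone dimension (Section 4.4). The proof uses three combinatorial lemmas (Section 4.1) and a learner whose mistakes produce cascades (Section 4.2).

### 4.1 Properties of cascades

A *$j$-ary subtree* of $[k]^r$ is a nonempty set of leaves in whose tree of prefixes every string of length less than $r$ has exactly $j$ children. Restricting a $(k,r)$-cascade to a $j$-ary subtree gives a $(j,r)$-cascade. We begin with a standard pigeonhole principle for trees.

**Lemma 6 (dense sets contain subtrees).** *Every $R\subseteq[k]^r$ with $|R|/k^r>rj/k$ contains a $j$-ary subtree.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. If $R$ had density greater than $(r-1)j/k$ in fewer than $j$ of the $k$ top-level branches, its overall density would be at most $j/k+(r-1)j/k$. So there are $j$ such branches, and we apply the induction hypothesis in each. ∎

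**Lemma 7 (comparison with the Littlestone dimension).** *A class containing a $(k,r)$-cascade has Littlestone dimension at least $r$. Consequently, $\mathrm{Cdim}(\mathcal H)\le\max\{\mathrm{Ldim}(\mathcal H)-1,0\}$.*

**Proof.** The instance of $z_1$ separates the hypotheses below node $1$ from those below node $2$, so the first claim follows by induction. In an $r$-chain, the instance of $u_2$ separates $C_2$ from $C_3$, which gives dimension at least $r+1$. ∎

For $g\in\{0,1\}^{\mathbb N}$, let $\mathcal H[g,n]$ be the set of $h\in\mathcal H$ that agree with $g$ on all $x<n$. Call $g$ *$r$-critical* for $\mathcal H$ if, for all $n$ and $k$, there are an instance $x$ and a $(k,r)$-cascade in $\mathcal H[g,n]$ all of whose hypotheses disagree with $g$ at $x$. The function $g$ need not belong to $\mathcal H$.

**Lemma 8 (chains and critical functions).** *A class has an $r$-chain iff it has an $r$-critical function.*

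**Proof.** Let $g$ be $r$-critical. For $i=2,3,\ldots$, apply the definition with $k=i$ and with $n$ larger than the instances $x_j$ chosen earlier. This gives a cascade $C_i$ and an instance $x_i$. With $u_i=(x_i,g(x_i))$, we obtain an $r$-chain.

Conversely, fix an $r$-chain. Call a binary string $\sigma$ *large* if, for every $k$, infinitely many $C_i$ contain a $(k,r)$-cascade whose hypotheses all begin with $\sigma$. The empty string is large.

Suppose $\sigma$ is large. In a $(2rk+1,r)$-cascade whose hypotheses begin with $\sigma$, at least half begin with the same one of $\sigma0$ and $\sigma1$. By Lemma 6, that half contains a $(k,r)$-cascade. So for each $k$, one of the two extensions works for infinitely many $i$. One extension does so for arbitrarily large $k$, and is therefore large.

Hence there is a $g$ all of whose prefixes are large. Write $u_i=(x_i,y_i)$. Since $g$ agrees at $x_i$ with a hypothesis of some later cascade, $g(x_i)=y_i$. Thus every hypothesis of $C_i$ disagrees with $g$ at $x_i$. As all prefixes of $g$ are large, $g$ is $r$-critical. ∎

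### 4.2 Learning classes without large cascades

Like the learner of Assos et al. (2023), our learner $U$ runs multiplicative weights over a growing pool of consistent hypotheses. It carries weights from one phase to the next by a mixing step in the spirit of Herbster and Warmuth (1998), which lets each phase end after a constant loss.

The learner works in phases $j=1,2,\ldots$. In phase $j$ it keeps a probability vector $w$ on hypotheses $f_1,\ldots,f_j$.

1. At the start of phase $j$, it picks $f_j\in\mathcal H$ that is correct on all examples seen so far. If $j=1$, it puts all weight on $f_1$. Otherwise it replaces $w$ by the average of three vectors: $w$, the point mass on $f_j$, and the uniform vector on $f_1,\ldots,f_j$.
2. In each round it plays $w$. It then halves the weight of each $f_i$ that erred, and renormalizes.
3. The phase ends as soon as the loss incurred in it is at least $4$.

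If $\mathcal H$ is RER, then $f_j$ can be found by search, so $U$ is a proper c-online learner. The next two lemmas hold for any class and any valid choice of the $f_j$.

**Lemma 9 (mistakes of the pool).** *If phases $j,\ldots,j+m-1$ are completed and $i\le j$, then $f_i$ errs more than $m-\log_2j$ times in these phases. Moreover, $f_j$ errs at least once in phase $j$.*

**Proof.** In a round with loss $\ell$, renormalization multiplies all weights by $1/(1-\ell/2)\ge e^{\ell/2}$. At the start of phase $j$ we have $w_i\ge1/(3j)$, and the start of each later phase divides $w_i$ by at most $3$. If $f_i$ errs $E$ times, then
$$1\ \ge\ \tfrac1j\,(e^2/3)^m\,2^{-E}\ >\ \tfrac1j\,2^{m-E}.$$
For $i=j$ the initial weight is at least $1/3$, so the factor $1/j$ can be dropped. Taking $m=1$ gives the second claim. ∎

The averaging step in the next proof is the one Assos et al. use to extract thresholds. We apply it in many separated blocks to extract a cascade.

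**Lemma 10 (mistake bound of $U$).** *Let $r\ge0$. If $\mathcal H$ has no $(k,r+1)$-cascade, then $M_U(\mathcal H,T)\le cT^{r/(r+1)}$, where $c$ depends only on $k$ and $r$.*

**Proof.** Suppose $N$ phases are completed on a realizable sample of length at most $T$. The total loss is less than $5(N+1)$, so it suffices to bound $N$. Assume $N\ge2$, and put
$$m=\lceil2\log_2N\rceil,\qquad q=4T/N.$$

For $j\le N-m+1$, the *window* of $j$ consists of phases $j,\ldots,j+m-1$. Call $j$ *good* if its window has at most $qm/2$ rounds. Each round lies in at most $m$ windows, so at most $N/2$ windows are longer than this. Hence there are at least $N/2-m$ good indices.

If $j$ is good and $i\le j$, Lemma 9 shows that $f_i$ errs at least $m/2$ times in the window of $j$. This is at least a $1/q$ fraction of its rounds. Averaging gives:

$(*)$ If $j$ is good and $F\subseteq[j]$, then the window of $j$ contains an example on which $f_i$ errs for at least $|F|/q$ indices $i\in F$.

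Define $b_1=k$ and $b_{s+1}=k(\lceil qb_s\rceil+m)$. We claim that every set $F$ of $b_s$ good indices yields a $(k,s)$-cascade whose hypotheses lie in $\{f_i:i\in F\}$ and whose examples come from phases numbered less than $\max F+m$.

For $s=1$, pair each $f_i$ with an example from phase $i$ on which it errs. Every later $f_j$ is correct on this example, as required.

Now let $|F|=b_{s+1}$. Cut $F$, in increasing order, into $k$ blocks of equal size, and let $F_p$ consist of the first $\lceil qb_s\rceil$ elements of block $p$. Apply $(*)$ to $F_p$ with $j=\max F_p$. We obtain an example $z_p$ and $b_s$ indices in $F_p$ whose hypotheses err on it. By induction, these indices yield a $(k,s)$-cascade, which we place below node $p$. Its examples, as well as $z_p$, come from phases numbered less than $\max F_p+m$. All indices in later blocks exceed $\max F_p+m$, so their hypotheses are correct on these examples. This proves the claim.

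Since $\mathcal H$ has no $(k,r+1)$-cascade, $N/2-m<b_{r+1}$. For $r=0$, this bounds $N$ in terms of $k$. For $r\ge1$, it gives
$$N=O(q^r+mq^{r-1}).$$
If $N\ge T^{r/(r+1)}$, then $q\le4T^{1/(r+1)}$. Also $m=O(\log T)=O(T^{1/(r+1)})$. So in every case $N=O(T^{r/(r+1)})$. ∎

### 4.3 Characterizing the rate of proper c-online learning

Lemma 10 alone does not give the optimal rate. For example, the class of singletons contains $(k,1)$-cascades for every $k$. Yet a learner can achieve constant loss on it by spreading its mass over $2^t$ singletons in round $t$, until it sees a positive label. The upper bound below uses large cascades in the same way, and chains are exactly the obstruction to doing so.

**Theorem 11 (characterizing the rate of proper c-online learning).** *Let $\mathcal H$ be an RER class and let $r=\mathrm{Cdim}(\mathcal H)$.*

1. *If $r<\infty$, every RER class $\mathcal G\subseteq\mathcal H$ has a proper c-online learner $A$ with $M_A(\mathcal G,T)=O(T^{r/(r+1)})$. The constant may depend on $\mathcal G$.*
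2. *If $1\le r<\infty$, there is an RER class $\mathcal G\subseteq\mathcal H$ such that every proper c-online learner $A$ for $\mathcal G$ satisfies, for all sufficiently large $T$,*
$$M_A(\mathcal G,T)\ \ge\ \frac{T^{r/(r+1)}}{4(r+1)}.$$
3. *We have $r=\infty$ iff $\mathrm{Ldim}(\mathcal H)=\infty$. In that case every learner has $M_A(\mathcal H,T)\ge T/2$.*

**Proof of part 1.** Let $s=r+1$. The class $\mathcal G$ has no $s$-chain, so by Lemma 8 it has no $s$-critical function. Thus every $g\in\{0,1\}^{\mathbb N}$ has numbers $n$ and $k$ such that, for each $x$, the set $\{h\in\mathcal G[g,n]:h(x)\ne g(x)\}$ contains no $(k,s)$-cascade.

By compactness of $\{0,1\}^{\mathbb N}$, finitely many of these sets $\mathcal G_j=\mathcal G[g_j,n_j]$, $j\in[J]$, cover $\mathcal G$. Take one $k$ that works for all of them. Reorder them so that $\mathcal G_1,\ldots,\mathcal G_{J'}$ are those that contain $(k',s)$-cascades for every $k'$. Increase $k$ so that the remaining ones contain no $(k,s)$-cascade.

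The learner has $s$, $k$, $J'$ and the finite prefixes defining the $\mathcal G_j$ built in. It keeps a counter $j$, initially $1$. While $j\le J'$, it acts as follows in round $t$.

- It searches for a $(2^tsk,s)$-cascade in $\mathcal G_j$. Such a cascade exists, and can be recognized by finitely many evaluations.
- It plays the uniform mixture over the leaves of this cascade.
- If the loss exceeds $2^{-t}$, it increments $j$.

This stage costs at most $J'+1$ in total.

By Lemma 6 and the choice of $k$, the mixture disagrees with $g_j$ at any given instance with probability at most $2^{-t}$. Hence $j$ is incremented only if $y_t\ne g_j(x_t)$. From then on, the part of $\mathcal G_j$ in the version space contains no $(k,s)$-cascade.

Suppose $j>J'$ after history $S$. Then $\mathcal G_S$ is a union of $J$ sets with no $(k,s)$-cascade. It therefore has no $(Jsk+1,s)$-cascade. Otherwise one of the $J$ sets would contain at least a $1/J$ fraction of the leaves, contradicting Lemma 6. The class $\mathcal G_S$ is RER uniformly in $S$, so the learner can now start $U$ on it. By Lemma 10, the remaining loss is $O(T^{r/(r+1)})$, with a constant independent of $S$. ∎

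**Proof of part 2.** By Lemma 8, $\mathcal H$ has an $r$-critical function $g$. We first show that $g$ is computable, by an argument also used by Delle Rose et al. (2024).

Let $A_0$ be the learner for $\mathcal H$ given by part 1. Every sample labeled by $g$ is $\mathcal H$-realizable. Suppose that, for each such sample $S$, the mixture $A_0(S)$ had loss at least $1/2$ on some example $(x,g(x))$. We could then force loss $T/2$ for every $T$, contrary to part 1. So $g$ is the majority vote of some mixture $A_0(S)$, and is computable.

*Separated cascades.* List all pairs $(e,2^m)$ with $e\ge0$ and $m\ge1$ as $(e_i,k_i)_{i\ge1}$, in order of increasing $e+m$. The pair $(e,2^m)$ then has position $i\le(e+m)^2$.

Since $g$ is computable and $r$-critical, we can successively find $(k_i,r)$-cascades $C_i$ in $\mathcal H$ and instances $x_i$ such that all hypotheses of $C_i$ agree with $g$ at $x_1,\ldots,x_{i-1}$ and disagree with $g$ at $x_i$. Put
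$$Z_i=\{(x_j,g(x_j)):j<i\}\cup\{(x_i,1-g(x_i))\}.$$
The hypotheses of $C_i$ are correct on all of $Z_i$. Every hypothesis of any other $C_j$ errs on some member of $Z_i$.

*The class.* We enumerate $\mathcal G$ by dovetailing one process for each $i$. Write $k=k_i$ and $B=i+rk$, and let $h_a$ and $z_v$ be the hypotheses and examples of $C_i$. For a leaf $a$, define
$$Z(a)=Z_i\cup\{z_v:\ v=a_1\cdots a_{j-1}c,\ \ j\in[r],\ \ 1\le c<a_j\}.$$
This set has at most $B$ elements. Every $h_b$ with $b\ge a$ is correct on all of it, and every $h_b$ with $b<a$ errs on some member.

Process $i$ keeps a current leaf $a$, initially the first, and a sample $S$, initially empty. Whenever a leaf $a$ becomes current, it enumerates $h_a$ into $\mathcal G$. In each step it computes the mixture $\varphi_{e_i}(S)$ and its losses on $Z(a)\cup\{z_a\}$. If a computation diverges or returns an invalid value, the process does nothing further. Otherwise it applies the first applicable rule:

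- **(a)** If some $z\in Z(a)$ has loss at least $1/(2B)$, append $z$ to $S$.
- **(b)** If $z_a$ has loss at least $1/2$ and $a$ is not the last leaf, append $z_a$ to $S$ and move to the next leaf.
- **(c)** Halt.

The class $\mathcal G$ is an RER subclass of $\mathcal H$. At all times, every $h_b$ with $b\ge a$ is correct on $S$. In particular, $S$ is $\mathcal G$-realizable.

*The lower bound.* Let $A=\varphi_e$ be a proper c-online learner for $\mathcal G$, and consider a process $i$ with $e_i=e$. All of its computations converge to valid values.

We claim that it can halt only at the last leaf. If it halts at $a$, no later hypothesis of $C_i$ ever enters $\mathcal G$. So $h_a$ is the only member of $\mathcal G$ that is correct on all of $Z(a)$. Since rule (a) did not apply, the union bound shows that $A(S)$ gives $h_a$ probability greater than $1/2$. As $h_a$ errs on $z_a$, rule (b) would have applied unless $a$ is last.

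Hence the process either appends $T$ examples, each with loss at least $1/(2B)$, or halts earlier after applying rule (b) exactly $k^r-1$ times. Therefore
$$M_A(\mathcal G,T)\ \ge\ \min\Big\{\frac{T}{2B},\ \frac{k^r-1}{2}\Big\}.$$
Given $T\ge2$, choose $k=2^m$ with $T^{1/(r+1)}\le k<2T^{1/(r+1)}$. For large $T$ we have $i\le(e+m)^2\le k$, so $B\le(r+1)k$. Both terms of the minimum are then at least $T^{r/(r+1)}/(4(r+1))$. ∎

**Proof of part 3.** If $\mathrm{Ldim}(\mathcal H)<\infty$, then $r<\infty$ by Lemma 7. If $\mathrm{Ldim}(\mathcal H)=\infty$, every learner can be forced to incur loss $T/2$, so $r=\infty$ by part 1. ∎

### 4.4 Littlestone dimension appears in the exponent

We now compare Theorem 11 with the bound $O(d\log T)$ of Chase and Mehalel (2026, Theorem 1.1), which holds for every class of Littlestone dimension $d$ when the learner need not be computable.

**Corollary 12 (optimal rate at Littlestone dimension $d$).** *Let $d\ge1$. Every RER class of Littlestone dimension at most $d$ has a proper c-online learner with $O(T^{1-1/d})$ expected mistakes. For $d\ge2$, there is a DR class $\mathcal G$ of Littlestone dimension $d$ such that every proper c-online learner $A$ for $\mathcal G$ has $M_A(\mathcal G,T)\ge T^{1-1/d}/(4d)$ for all sufficiently large $T$.*

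**Proof.** The upper bound follows from Lemma 7 and Theorem 11.

For the lower bound, let the instances be the nonempty strings over $\mathbb N$ of length at most $d$. For $a\in\mathbb N^d$, let $h_a$ be the indicator of the set of nonempty prefixes of $a$, and let $\mathcal H=\{h_a:a\in\mathbb N^d\}$. All supports have size $d$, so $\mathrm{Ldim}(\mathcal H)\le d$.

The hypotheses $(h_{ia})_{a\in[i]^{d-1}}$ and the examples $z_v=(iv,0)$ form an $(i,d-1)$-cascade. With $u_i=(i,0)$, these cascades form a chain. Thus $\mathrm{Cdim}(\mathcal H)=d-1$, and Theorem 11 gives an RER subclass $\mathcal G_0$ satisfying the lower bound.

To obtain a DR class, fix an enumeration of $\mathcal G_0$ without repetitions that lists at most one hypothesis per step. Add new instances $\star_s$, and insert $\star_s$ into the support of the hypothesis listed at step $s$. The resulting class $\mathcal G$ is DR. Any proper c-online learner for $\mathcal G$ restricts to one for $\mathcal G_0$, so the lower bound persists.

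Finally, consider predicting 1 only on instances already labeled 1. After at most $d$ mistakes, a string of length $d$ or some $\star_s$ has been labeled 1, and the target is determined. Hence $\mathrm{Ldim}(\mathcal G)\le d$. The upper bound rules out a smaller value. ∎

Each exponent $r/(r+1)$ therefore occurs in Theorem 11. The two dimensions can also be far apart. For example, a union of infinitely many disjointly supported copies of $\{0,1\}^d$ has Littlestone dimension at least $d$ and cascade dimension $0$.

**Remark 13 (isomorphic classes can have different rates).** Carry out the proof of part 2 for the stars of Section 3.2, with $g=0$ and with $C_i$ inside star $2i$. On the odd centers, add infinitely many stars of every finite size. The added hypotheses err on $(x_i,1)\in Z_i$, so the $\Omega(\sqrt T)$ bound is unaffected.

A permutation of the domain turns this class into a union of finite stars whose sizes are computable. That class has a proper c-online learner with loss $O(\log T)$. Until the first positive label, it mixes uniformly over hypotheses from $2^t$ different stars in round $t$. Afterwards it mixes uniformly over the finite version space, at a cost of at most $1+\sum_{j\le T}1/j$. So no isomorphism invariant determines the rate of an individual RER class.

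## 5 Agnostic proper c-online learnability

In this section we characterize the classes of Definition 3, without assuming that they are RER. We first observe that an asymptotic ERM $E$ can be made exact on short samples. Let $E_n(S)$ be the output of $E$ on the concatenation of $n$ copies of $S$.

**Lemma 14 (exact minimization on short samples).** *For every $\ell$ there is an $n$ such that $L_S(E_n(S))=L_S(\mathcal H)$ whenever $|S|\le\ell$.*

**Proof.** We have $n\big(L_S(E_n(S))-L_S(\mathcal H)\big)=o(n)$, uniformly over $|S|\le\ell$. The difference in parentheses is a nonnegative integer, so it vanishes for large $n$. ∎

**Theorem 15 (characterizing agnostic proper c-online learning).** *A class $\mathcal H$ of computable hypotheses is agnostically properly c-online learnable iff $\mathrm{Ldim}(\mathcal H)<\infty$ and $\mathcal H$ is properly CPAC learnable.*

**Proof.** Let $A$ be as in Definition 3. Sublinear regret implies that the Littlestone dimension is finite, and hence so is the VC-dimension. By Theorem 1, it remains to construct an asymptotic ERM.

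Given $S$ of length $m\ge1$, run $A$ on all sequences of fewer than $m$ examples from $S$. Among the hypotheses in the resulting mixtures, return one, $h$, that minimizes $L_S$. Let $S'$ consist of $m$ independent uniform draws from $S$. In each round of $S'$, the expected loss of $A$ is at least $L_S(h)/m$. Therefore
$$L_S(h)\ \le\ \mathbb E\,M_A(S')\ \le\ \mathbb E\,L_{S'}(\mathcal H)+R_A(m)\ \le\ L_S(\mathcal H)+o(m).$$

Conversely, suppose $\mathrm{Ldim}(\mathcal H)=d<\infty$ and let $E$ be an asymptotic ERM. Let $U_n$ be the learner $U$ with each $f_j$ supplied by $E_n$. It is total and always outputs a mixture over $\mathcal H$.

We use experts indexed by subsequences, as in Ben-David et al. (2009) and Hanneke et al. (2023). For a horizon $T$, there is one expert for each $n\in[T]$ and each $I\subseteq[T]$ with $|I|\le\sqrt T$. In round $t$, this expert plays the output of $U_n$ on the examples with indices in $I\cap[t-1]$. The logarithm of the number of experts is $O(\sqrt T\log T)$. So multiplicative weights has regret $o(T)$ against the experts, and it outputs mixtures over $\mathcal H$.

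Fix $\epsilon>0$. By Lemma 7, $\mathcal H$ has no $(2,d+1)$-cascade. Let $c$ be the corresponding constant of Lemma 10. Choose $\ell$ with $c\ell^{d/(d+1)}<\epsilon\ell$, and then choose $n$ by Lemma 14.

Given a sample $S$ of length at most $T$, let $h^*\in\mathcal H$ minimize $L_S$. Build $I$ round by round, including $t$ iff $h^*$ is correct on $z_t$ and the expert $(n,I)$ has loss greater than $\epsilon$ on $z_t$. This is well defined, since the expert's play in round $t$ depends only on $I\cap[t-1]$.

If $\ell$ rounds were included, they would form a realizable sample on which $U_n$ is a valid run of $U$ with loss greater than $\epsilon\ell$. This contradicts Lemma 10. So $|I|<\ell$, and the expert has total loss at most $L_S(\mathcal H)+\epsilon T+\ell$. It is among our experts once $T\ge\max\{n,\ell^2\}$.

Since $\epsilon$ was arbitrary, the regret for horizon $T$ is $o(T)$. Restarting with horizons $1,2,4,\ldots$ gives a single total computable learner with sublinear regret. ∎

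## 6 Gap between proper and improper c-online learning

One might hope to explain every improper learner by a properly learnable superclass, as is possible for CPAC learning. We show that this fails for online learning (Section 6.2), using a finite combinatorial obstruction (Section 6.1).

### 6.1 Partial classes with nested domains

A *staircase* is a finite linearly ordered set whose elements are called rows and columns, together with a bit $P(c,x)$ for every row $c$ and every column $x$ that precedes $c$. A *completion* extends each $P(c,\cdot)$ to all columns. We regard a completion as a class whose instances are the columns.

**Lemma 16 (staircases without simple completions).** *Given $n\ge1$, one can compute a staircase $P_n$ and a deterministic online learner on its columns with the following properties.*

1. *The learner predicts 0 until it sees a positive label. For each row $c$, it errs at most three times on any sequence of examples $(x,P_n(c,x))$ in which every $x$ precedes $c$.*
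2. *Every completion of $P_n$ has Littlestone dimension at least $n$.*

The proof is in Appendix A. Cheung et al. (2023) showed that general partial classes of finite Littlestone dimension need not have completions of finite Littlestone dimension. Our application requires the domains of the rows to be nested, and we use a different construction.

### 6.2 Learnable classes without properly learnable superclasses

**Theorem 17.** *There are classes $\mathcal H_0\subseteq\mathcal H_1$ of finitely supported hypotheses, both of Littlestone dimension at most 1, with the following properties.*

1. *A total computable learner makes at most three mistakes on every $\mathcal H_1$-realizable sample. In particular, both classes are agnostically c-online learnable.*
2. *$\mathcal H_0$ is RER, but is not contained in any agnostically properly c-online learnable class.*
3. *$\mathcal H_1$ is not contained in any RER class of finite Littlestone dimension.*

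**Proof.** Let the instances be triples $(e,n,s)$. For each $e$ and each $n\ge1$, a process $(e,n)$ goes through the rows and columns of $P_n$ in order, handling at most one of them in each computation step.

If it reaches a column at step $s$, it *assigns* that column to the instance $(e,n,s)$.

If it reaches a row $c$, let $S_c$ consist of all instances it has assigned so far, labeled by $P_n(c,\cdot)$. Let $h_c$ be the indicator of the positive instances of $S_c$. The process computes $\varphi_e(S_c)$, treats the result as a program, and runs that program on the instances of $S_c$. If any of these computations diverges, the process *stalls* at $c$. If all converge but some label is wrong, it *fails* at $c$ and stops. Otherwise it moves on.

Let $\mathcal H_0$ consist of the zero function and each $h_c$ at which a process fails. Let $\mathcal H_1$ also contain each $h_c$ at which a process stalls. Then $\mathcal H_0$ is RER. Each process contributes at most one hypothesis, so the supports are pairwise disjoint and the Littlestone dimension is at most 1.

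*Part 1.* By simulating $s$ steps, we can decide whether $(e,n,s)$ is assigned, and to which column. Our learner predicts 0 until the first positive label, which identifies a process $(e,n)$. It then follows the learner of Lemma 16 on the instances assigned by this process, and predicts 0 elsewhere. This rule is total. If the target is $h_c$, the process never passes $c$, so every assigned column precedes $c$. Hence the learner errs at most three times.

The reduction of Ben-David et al. (2009) now gives an agnostic learner. It runs multiplicative weights over $O(T^3)$ experts, each of which simulates our learner and flips its prediction in at most three prescribed rounds, feeding the resulting labels back to it. These experts are total computable. With doubling horizons, the regret is $O(\sqrt{T\log T})$.

*Part 2.* Suppose $\mathcal G\supseteq\mathcal H_0$ is agnostically properly c-online learnable. By Theorem 15, we can fix $n>\mathrm{Ldim}(\mathcal G)$. By Theorems 1 and 15 and Lemma 14, there is a total $\varphi_e$ that always outputs a member of $\mathcal G$ and minimizes the empirical loss on every sample no longer than the number of columns of $P_n$.

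Process $(e,n)$ cannot stall. It cannot fail at a row $c$ either, because then $h_c\in\mathcal G$ would realize $S_c$. So it passes every row. On the assigned instances, the hypotheses $\varphi_e(S_c)$ of $\mathcal G$ form a completion of $P_n$. Lemma 16 gives $\mathrm{Ldim}(\mathcal G)\ge n$, a contradiction.

*Part 3.* Let $\mathcal G\supseteq\mathcal H_1$ be RER, and let $\varphi_e$ search $\mathcal G$ for a hypothesis that is correct on its input sample. For any $n$, process $(e,n)$ cannot fail. It cannot stall at $c$, because then $h_c\in\mathcal G$ and the search would end. As in part 2, $\mathrm{Ldim}(\mathcal G)\ge n$, and this holds for every $n$. ∎

## 7 Conclusion and Future Work

We have studied proper c-online learning in the realizable and agnostic settings. In the realizable setting, the cascade dimension determines the optimal rate of the hardest RER subclass of every RER class, and the worst case at Littlestone dimension $d$ is $\Theta(T^{1-1/d})$. In the agnostic setting, proper c-online learnability is exactly proper CPAC learnability together with finite Littlestone dimension. Unlike in CPAC learning, improperly learnable classes need not have properly learnable superclasses.

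Theorem 15 is qualitative, and it would be interesting to classify agnostic regret rates for classes with a computable ERM. We also do not know whether Theorem 17 holds with two mistakes in place of three. Finally, passing to the hardest RER subclass is what made a combinatorial characterization possible here. The same approach may be useful in other models of computable learning.

## Appendix A. Proof of Lemma 16

The staircase will contain many substructures whose defined entries are constant. A completion of small Littlestone dimension must use the same constant on most of a designated set of undefined entries. We arrange for these entries to form thresholds.

### A.1 Construction of $P_n$

Let
$$K=2^n,\qquad D=3nK^2,\qquad k=6K^2D\,2^D,$$
and fix a prime $m>K$. Below, $p$ ranges over the leaves and $q$ over the nodes of the tree $[k]^D$. Write $q\prec p$ if $p$ is after $q$.

Let $\Gamma$ be the finite set of triples $(\lambda,\mu,\zeta)$. Here $\lambda$ is a vector over $\mathbb Z_m$ indexed by leaves, $\mu$ is a vector over $\mathbb Z_m$ indexed by nodes, and $\zeta\in\mathbb Z_m$. For $i,j\in[K]$, define two permutations of $\Gamma$:

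- $\alpha_{j,p}$ adds $j$ to $\lambda_p$.
- $\beta_{i,q}$ adds $i$ to $\mu_q$, and adds $i\sum_{p':\,q\prec p'}\lambda_{p'}$ to $\zeta$.

These two permutations commute unless $q\prec p$.

The rows are the triples $(i,p,u)$ and the columns are the triples $(j,q,v)$, where $i,j\in[K]$ and $u,v\in\Gamma$. Order the rows by $p$. Place the columns with node $q$ between the rows of the last leaf below $q$ and the rows of the next leaf, or at the end if there is no next leaf. Ties are broken in a fixed way. Thus $(j,q,v)$ precedes $(i,p,u)$ iff $q\prec p$. For such a pair, set
$$P_n\big((i,p,u),(j,q,v)\big)=1\iff i\le j\ \text{ and }\ v=\beta_{i,q}\,\alpha_{j,p}(u).$$

### A.2 Learning a row with three mistakes

Fix a row $(i,p,u)$. It has at most one positive column for each pair $(j,q)$. Moreover, $i$, $p$ and any one positive column determine $u$.

Consider two distinct positive columns $(j,q,v)$ and $(j',q',v')$ of this row. Both precede the row, so $q\prec p$ and $q'\prec p$.

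- If $j\ne j'$, the $\lambda$-parts of $v$ and $v'$ differ exactly in coordinate $p$. This reveals $p$.
- If $q\ne q'$, their $\mu$-parts differ by $i$ in coordinate $q$. This reveals $i$.
- If $q=q'$, then $j\ne j'$, and their $\zeta$-parts differ by $i(j-j')$. Since $m>K$ is prime, this also reveals $i$.

The learner predicts 1 only on columns already labeled 1, until it has erred twice. It then knows two distinct positive columns, and hence $i$. If $j\ne j'$, it knows the row and makes no further mistakes.

If $j=j'$, it knows $\gamma=\beta_{i,q}^{-1}(v)=\alpha_{j,p}(u)$. It then predicts 1 exactly on the columns of the form $(j,q'',\beta_{i,q''}(\gamma))$. This is correct on every column with first coordinate $j$ that precedes the row. A third mistake must therefore be a positive column with a different first coordinate. This reveals $p$, and with it the row.

On any history for which these rules give no prediction, the learner predicts 0.

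### A.3 Littlestone dimension of a completion

Suppose $\bar P$ is a completion of Littlestone dimension less than $n$.

Fix $(i,j,\gamma)\in[K]^2\times\Gamma$, and let $b$ be 1 if $i\le j$ and 0 otherwise. Consider the rows and columns
$$c_p=\big(i,p,\alpha_{j,p}^{-1}(\gamma)\big),\qquad x_q=\big(j,q,\beta_{i,q}(\gamma)\big).$$
By construction, $\bar P(c_p,x_q)=b$ whenever $q\prec p$.

For $t\in[D]$, let $p|t$ be the prefix of $p$ of length $t$. Call $(p,t)$ *wrong* for $(i,j,\gamma)$ if $\bar P(c_p,x_{p|t})\ne b$. Let $W(p)$ be the set of $t$ for which $(p,t)$ is wrong.

Suppose that the leaves with $W(p)=W$ contain a binary subtree. Let $q<q'$ be sibling nodes of this subtree whose length $t$ lies in $W$. Within the subtree, column $x_q$ has value $1-b$ on all leaves below $q$, and value $b$ on all leaves below $q'$. Branching at the levels in $W$, and choosing either child at the other levels, gives a shattered tree of depth $|W|$. Hence $|W|<n$.

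By Lemma 6, each $W$ with $|W|\ge n$ therefore accounts for at most a $2D/k$ fraction of the leaves. So, for every $(i,j,\gamma)$, a uniformly random pair $(p,t)$ is wrong with probability at most
$$\frac nD+2^D\cdot\frac{2D}{k}=\frac{2}{3K^2}.$$

Now choose $p$, $t$ and $w\in\Gamma$ independently and uniformly, and let $q=p|t$. Since $p$ is below $q$, we do not have $q\prec p$. Thus $\alpha_{j,p}$ and $\beta_{i,q}$ commute for all $i,j$. Put
$$\gamma_{ij}=\alpha_{j,p}\,\beta_{i,q}^{-1}(w).$$
Each $\gamma_{ij}$ is uniform on $\Gamma$ and independent of $(p,t)$. By the union bound over the $K^2$ pairs $(i,j)$, there is an outcome in which $(p,t)$ is wrong for none of the triples $(i,j,\gamma_{ij})$.

Fix this outcome. For the triple $(i,j,\gamma_{ij})$, the row $c_p$ and the column $x_q$ are
$$\big(i,p,\beta_{i,q}^{-1}(w)\big)\quad\text{and}\quad\big(j,q,\alpha_{j,p}(w)\big).$$
The row does not depend on $j$, and the column does not depend on $i$. We have therefore found $K$ rows and $K$ columns on which $\bar P$ equals 1 exactly when $i\le j$. These are $2^n$ distinct thresholds, which have Littlestone dimension $n$. This contradicts the choice of $\bar P$. ∎
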